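# The Price of Equivariance in Gaussian Graphical Models with Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Every graph has a linear group that preserves its Gaussian graphical model. We ask how accurate an estimator equivariant under this group can be when an adversary replaces an $\epsilon$ fraction of the $n$ observations of each variable. For a known graph and a well-conditioned precision matrix, we show that the minimax $\ell_2$ error for column $k$ lies, up to constants, between

$$\sqrt{s_k/n}+\Gamma_k\epsilon\qquad\text{and}\qquad \sqrt{s_k/n}+\Gamma_k\epsilon\sqrt{\log 2s_k}.$$

Here $s_k$ is the size of the closed neighborhood of $k$, and $\Gamma_k\in[\sqrt{s_k},s_k]$ is an explicit parameter of the neighborhood inclusion order. The result requires the upper bound to be small and $n\ge\max\{q^4,q(\epsilon n+1)\}$, where $q$ is the largest number of vertices below a vertex in that order. We construct graphs on which the factor $\sqrt{\log s_k}$ is necessary. We also prove a lower bound for invariant edge tests. Our estimator is not claimed to be computationally efficient.

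## 1 Introduction

A Gaussian graphical model describes conditional independence through the zeros of a precision matrix $\Theta^*=\Sigma^{*-1}\in\mathbb R^{d\times d}$. Wang & Gu (2017) studied its estimation when up to $n_2=\epsilon n$ entries in each column of the data matrix are replaced arbitrarily. They consider well-conditioned matrices with bounded $\ell_1$ norm and at most $s$ nonzero entries per row, with $n_2\lesssim\sqrt n$. Their estimator has spectral error $O(s\sqrt{\log d/n}+s\epsilon\log d)$, and it detects edges whose strength is at least a multiple of $\sqrt{\log d/n}+\epsilon\log d$.

They close by noting that their estimator does not respect the group action of Draisma et al. (2013), and they leave this problem for future work. The requirement is a natural one. The maximum likelihood estimator satisfies it, and on the complete graph it is the usual equivariance under all invertible linear maps.

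This paper determines how far robust estimation can be pushed in that direction. Let $N_k$ be the closed neighborhood of vertex $k$, and let $U_i=\{j:N_j\subseteq N_i\}$. The answer is governed by

$$\Gamma_k=\max\Big\{\sum_{i=1}^d\|u_{U_i}\|_2:\ \|u\|_2=1,\ \operatorname{supp}u\subseteq N_k\Big\}.\tag{1.1}$$

Under the conditions stated in Section 4, we prove the following.

- On every graph, an equivariant estimator of column $k$ pays at least order $\Gamma_k\epsilon$ for corruption, as long as this quantity is at most one.
- In the small-error regime, an equivariant estimator that knows the graph pays at most order $\Gamma_k\epsilon\sqrt{\log 2s_k}$.
- Neither bound can be improved in general. Complete graphs attain the first, and graphs built from random codes attain the second.
- The edge detection threshold of Wang & Gu cannot in general be attained by invariant tests.

The lower bounds rest on one observation. Against an equivariant estimator, a huge error in the single coordinate $i$ can imitate a moderate displacement along any prescribed direction supported on $U_i$.

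Section 2 reviews earlier work. Section 3 defines the problem and the estimator, Section 4 states the results, and Section 5 gives examples. Section 6 concludes, and the appendices contain the proofs.

**Notation.** Let $V=\{1,\dots,d\}$. For $A\subseteq V$, the vector $u_A$ equals $u$ on $A$ and zero elsewhere, and $\mathbb R^A$ is the space of vectors supported on $A$. We write $\omega(A)=\sum_{i\in A}\omega_i$, and $\Sigma_A$ for a principal submatrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A sample $Y\in\mathbb R^{n\times d}$ has rows $y_t$ and empirical measure $P_Y$. We write $P_\Sigma=\mathcal N(0,\Sigma)$ and $Pf=\int f\,dP$.

## 2 Related Work

Draisma et al. (2013) identified the group of a Gaussian graphical model. Using the method of Davies & Gather (2005), they bounded the breakdown point of equivariant estimators when whole rows are corrupted. For corrupted cells, Alqallaf et al. (2009) described how linear transformations spread outliers. Raymaekers & Rousseeuw (2023) bounded the cellwise breakdown point of affine equivariant covariance estimators by $\lceil(n-1)/d\rceil/n$. Hubert et al. (2026) survey the area. These results concern the point at which the error becomes unbounded. We know of no earlier minimax rate for equivariant estimation on a general graph.

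Without equivariance, Loh & Tan (2018) and Lounici & Pacreau (2023) give matrix estimation bounds under cellwise contamination. Liu et al. (2021) treat mean estimation, and Diakonikolas et al. (2025) obtain matching bounds for regression. Chen et al. (2018) give the optimal covariance rate under row contamination.

We borrow several techniques. Lemma A.2 adapts the hybrid coupling of Diakonikolas et al. (2025) to general directions. The estimator follows the minimum distance principle (Donoho & Liu, 1988). Its analysis extends a statistic from typical inputs to a Lipschitz function, as in McShane (1934) and Kasiviswanathan et al. (2013). The random graph construction uses soft covering (Wyner, 1975). The norm in (1.1) is a hierarchical group penalty of the kind introduced by Zhao et al. (2009).

## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Fix a graph on $V$. Let $\mathcal M$ be the cone of positive definite matrices that vanish on its non-edges. The clean sample $X$ has $n$ independent rows with law $P_{\Sigma^*}$, where $\Theta^*=\Sigma^{*-1}\in\mathcal M$. We observe an arbitrary member $Z$ of $\mathcal B(X)$, the set of matrices that differ from $X$ in at most $n_2=\epsilon n$ entries per column.

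Write $i\preceq j$ if $N_j\subseteq N_i$, so that $U_i=\{j:i\preceq j\}$. Define

$$D_j=\{i:i\preceq j\},\quad U(A)=\bigcup_{i\in A}U_i,\quad s_k=|N_k|,\quad q_k=\max_{j\in N_k}|D_j|,\quad q=\max_kq_k.$$

Let $\mathfrak g$ be the algebra of matrices whose $i$-th column is supported on $U_i$ for every $i$. Its invertible elements form a group $G$, which acts by

$$g\cdot Z=Zg^\top,\qquad g\cdot\Theta=g^{-\top}\Theta g^{-1}.$$

By Theorem 1.1 of Draisma et al. (2013), $G$ and the graph automorphisms generate the group of all invertible matrices preserving $\mathcal M$. Two facts follow from the definitions.

- **(F1)** If $j\in N_k$ and $i\preceq j$, then $i\in N_k$. Hence $U_i$ meets $N_k$ only if $i\in N_k$, and $H^\top$ preserves $\mathbb R^{N_k}$ for every $H\in\mathfrak g$.
- **(F2)** Every $H\in\mathfrak g$ preserves every space $\mathbb R^{U(A)}$.

Let $\mathcal X$ be the set of samples whose columns indexed by $D_j$ are linearly independent for each $j$. An *equivariant estimator* is a Borel map $\widehat\Theta:\mathcal X\to\mathcal M$ with $\widehat\Theta(g\cdot Z)=g\cdot\widehat\Theta(Z)$ for all $g\in G$. No equivariant value can be assigned outside $\mathcal X$, because such samples have unbounded stabilizers and positive definite matrices have compact ones.

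### 3.2 Estimation Method

We first enlarge the corruption model to an invariant one. An *$m$-pattern* is a list $J_1,\dots,J_n\subseteq V$ in which each vertex occurs at most $m$ times. Write $Y\sim_m Z$ if some $m$-pattern satisfies $y_t-z_t\in\mathbb R^{U(J_t)}$ for all $t$. By (F2), $G$ preserves this relation. Every $Z\in\mathcal B(X)$ satisfies $X\sim_{n_2}Z$.

Next we define test functions. For a vertex $k$, vectors $u,\omega\in\mathbb R^{N_k}$ and $H\in\mathfrak g$, let

$$\Phi_{u,\omega}(x)=\max_{B\subseteq N_k}\ \min_{A\subseteq N_k}\big\{\langle u-u_{U(A\cup B)},x\rangle+\omega(A)-\omega(B)\big\},\tag{3.1}$$

$$f_u(x)=\min\{|\langle u,x\rangle|,1\},\qquad h_{u,\omega,H}(x)=\min\{|\Phi_{u,\omega}(Hx)|,1\}-f_u(Hx).$$

For suitable $\omega$, the function $\Phi_{u,\omega}$ usually equals $\langle u,x\rangle$, but changing the coordinates in $U_i$ moves it by at most $2\omega_i$.

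Let the class $\mathcal H_k(\Sigma)$ consist of all the functions $f_u$. If $n\ge s_k^7$, add to it all the functions $h=h_{u,\omega,H}$ with $P_\Sigma(h\ne0)<s_k^{-3}$.

Fix a nonempty set $K\subseteq V$ of target columns and a failure probability $\delta\in(0,1)$. Put $\ell=\log(2|K|/\delta)$ and

$$a_k=C_0\sqrt{\frac{s_k+\ell}{n}},\qquad b_k=C_0\Gamma_k\epsilon\sqrt{\log (2n+1)}+C_0\sqrt{\frac{q_k\epsilon(s_kq_k+\ell)}{n}},$$

where $C_0$ is a large absolute constant. Call $Y$ *typical* for $\Theta=\Sigma^{-1}\in\mathcal M$ if the following hold for each $k\in K$.

- **(T1)** $|P_Yf-P_\Sigma f|\le a_k$ for all $f\in\mathcal H_k(\Sigma)$.
- **(T2)** For all $u\in\mathbb R^{N_k}$, all $H\in\mathfrak g$ and all $2n_2$-patterns,
$$\frac1n\sum_{t}|\langle u_{U(J_t)},Hy_t\rangle|\le b_k\|u\|\,\|(H\Sigma H^\top)_{N_k}\|^{1/2}.$$

The estimator returns a member of

$$\mathcal F(Z)=\{\Theta\in\mathcal M:\text{ some }Y\sim_{n_2}Z\text{ is typical for }\Theta\}\tag{3.2}$$

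whenever this set is nonempty. Lemma B.1 shows that the choice can be made equivariantly.

### 3.3 Hypothesis Test

For an edge $\{j,k\}$, consider the null hypothesis $\Theta^*_{jk}=0$. Adding to variable $j$ a linear combination of the variables in $D_j\setminus\{j,k\}$ preserves both $\mathcal M$ and the value of $\Theta^*_{jk}$. We call a Borel test $\psi:\mathcal X\to\{0,1\}$ *invariant* if these operations leave it unchanged. The classical partial correlation test on the complete graph is an example.

## 4 Main Results

The following assumption is in force throughout.

**Assumption 4.1.** The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge2$, and $n\ge q(n_2+1)$.

The second condition leaves at least $q$ rows uncorrupted on each $D_j$, so $\mathcal B(X)\subseteq\mathcal X$ almost surely. Without it, the adversary can leave $\mathcal X$ by moving rows onto a hyperplane with one cell each, as in Raymaekers & Rousseeuw (2023).

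Define the equivariant minimax error $R_k$ as the infimum of all $r$ for which some equivariant estimator satisfies

$$\mathbb P\Big(\sup_{Z\in\mathcal B(X)}\|(\widehat\Theta(Z)-\Theta^*)e_k\|>r\Big)\le\frac14$$

for every $\Theta^*\in\mathcal M$ obeying Assumption 4.1. Events of this form are analytic sets, so their probabilities are well defined.

**Theorem 4.2.** There is an absolute constant $c>0$ such that, for every graph and every vertex $k$ with $n\ge q_k^2$,

$$R_k\ge c\min\Big\{1,\ \sqrt{s_k/n}+\Gamma_k\epsilon\Big\}.$$

The estimator of Section 3.2 nearly attains this bound.

**Theorem 4.3.** There are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following property. Set

$$r_k=\sqrt{\frac{s_k+\ell}{n}}+\epsilon\min\big\{s_k,\ \Gamma_k\sqrt{\log 2s_k}\big\}.$$

With probability at least $1-\delta$, the equivariant estimator defined by (3.2) satisfies

$$\|(\widehat\Theta(Z)-\Theta^*)e_k\|\le C_\kappa r_k$$

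for all $Z\in\mathcal B(X)$ and all $k\in K$ with $n\ge q_k^4$ and $r_k\le c_\kappa$.

**Remark 4.4.** Taking $K=\{k\}$ and $\delta=1/4$ gives the bounds in the abstract. In this regime, the largest $n_2$ that preserves the clean rate is of order $\sqrt{ns_k}/\Gamma_k$, within a factor $\sqrt{\log 2s_k}$.

The proof of Theorem 4.3 also applies with $U_i=\{i\}$ and $G$ the diagonal group, and then $\sqrt{s_k}$ replaces $\Gamma_k$. Any excess of $\Gamma_k$ over $\sqrt{s_k\log 2s_k}$ is therefore a cost of equivariance alone.

**Corollary 4.5.** Suppose every connected component has a vertex adjacent to all its other vertices. Take $K=V$, and suppose $n\ge q^4$ and $\max_kr_k\le c_\kappa$. Then, with probability at least $1-\delta$,

$$\sup_{Z\in\mathcal B(X)}\|\widehat\Theta(Z)-\Theta^*\|\le C_\kappa\max_kr_k.$$

The spectral norm dominates every column norm. Theorem 4.2 thus shows that Corollary 4.5 is optimal up to logarithmic factors.

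On the complete graph $\Gamma_k=s_k=d$, so the two theorems match up to constants. On other graphs the logarithm can be necessary.

**Theorem 4.6.** There is a sequence of graphs, each with a vertex $k$ and a rational corruption level $\epsilon>0$, such that

$$s_k\to\infty,\qquad q\epsilon\to0,\qquad \Gamma_k\epsilon\sqrt{\log s_k}=O(1),$$

and yet $R_k\ge1/48$ on each graph for all sufficiently large $n$ with $\epsilon n$ an integer. Hence the factor $\sqrt{\log 2s_k}$ in Theorem 4.3 cannot be replaced by any function of $s_k$ of smaller order.

Finally, we turn to testing.

**Theorem 4.7.** Let $\{j,k\}$ be an edge with $p=|D_j\setminus\{j,k\}|\ge1$, and let $n_2\ge\log 4p$. There is a matrix $\Theta_1\in\mathcal M$ obeying Assumption 4.1 whose only nonzero off-diagonal entries are $(\Theta_1)_{jk}=(\Theta_1)_{kj}=-p\epsilon/8$, such that every invariant test satisfies

$$\mathbb P_{I}\big(\exists Z\in\mathcal B(X):\psi(Z)=1\big)+\mathbb P_{\Theta_1}\big(\exists Z\in\mathcal B(X):\psi(Z)=0\big)\ge\frac34.$$

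**Remark 4.8.** At $n_2\asymp\sqrt{n/\log d}$, the detection threshold of Wang & Gu (2017) has order $\sqrt{\log d/n}$. Where Theorem 4.7 applies, invariant tests fail at strength of order $p/\sqrt{n\log d}$, which is larger by a factor $p/\log d$. The two matrices involved have bounded $\ell_1$ norm and at most one edge.

## 5 Examples

For a unit vector $u\in\mathbb R^{N_k}$, we have $\sum_i\|u_{U_i}\|^2=\sum_ju_j^2|D_j|\le q_k$, and by (F1) at most $s_k$ terms are nonzero. Cauchy–Schwarz bounds $\Gamma_k$ from above. Coordinate vectors and the constant vector bound it from below. Together these give

$$\max\{q_k,\sqrt{s_k}\}\le\Gamma_k\le\sqrt{s_kq_k}.\tag{5.1}$$

The following values come directly from (1.1).

| Graph | $\Gamma_k$ |
|---|---|
| No closed neighborhood contains another | $\sqrt{s_k}$ |
| The same, with each vertex replaced by a clique of $a$ twins | $\sqrt{as_k}$ |
| A clique of size $a$, containing $k$, joined to $b$ independent vertices | $a+\sqrt b$ |
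| Complete graph | $d$ |

The second and third rows attain opposite ends of (5.1), so $s_k$ and $q_k$ do not determine the rate. In general, the substitution $p_j=u_j^2$ turns (1.1) into a concave maximization over a simplex.

The model is a transformation family exactly when all adjacent vertices are comparable under $\preceq$ (Draisma et al., 2013). In such a graph, a vertex of largest degree in a component is adjacent to the rest of that component. Thus every transformation family meets the graph condition of Corollary 4.5.

## 6 Conclusions and Future Work

Under the stated sample size conditions, and in the small-error regime, $\Gamma_k$ determines the equivariant minimax error of a column up to a factor $\sqrt{\log 2s_k}$. That factor is sharp. We have not determined the spectral norm rate for graphs outside Corollary 4.5. We also do not know whether the condition $n\ge q_k^4$ is needed, or whether the upper bound can be attained in polynomial time.

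## A Proofs of the Lower Bounds

In the appendices, $C$ denotes an absolute constant that may change between occurrences.

### A.1 Three Lemmas

Fix $k$. For $v\in\mathbb R^{N_k}$ with $\|v\|\le1/8$, put $L_v=I+ve_k^\top$. Let $Q_v$ be the law of $L_v\xi=\xi+\xi_kv$ for $\xi\sim\mathcal N(0,I)$, and let $\Theta_v$ be its precision matrix.

**Lemma A.1.** Each $\Theta_v$ lies in $\mathcal M$ and has eigenvalues in $(1/2,2)$. Moreover,

$$\mathrm{KL}(Q_v\|Q_{v'})\le2\|v-v'\|^2,\qquad \|(\Theta_v-\Theta_{v'})e_k\|\ge\tfrac12\|v-v'\|.$$

*Proof.* The singular values of $L_v$ lie in $[7/8,9/8]$. With $\tilde v=v/(1+v_k)$, we have $L_v^{-1}=I-\tilde ve_k^\top$ and

$$\Theta_v=I-\tilde ve_k^\top-e_k\tilde v^\top+\|\tilde v\|^2e_ke_k^\top\in\mathcal M.$$

Next, $L_{v'}^{-1}L_v=I+ze_k^\top$ with $\|z\|\le\frac87\|v-v'\|\le\frac27$. The divergence equals $\frac12\|z\|^2+z_k-\log(1+z_k)$. This is at most $\frac32\|z\|^2\le2\|v-v'\|^2$.

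Finally, $\Theta_ve_k=e_k-(I+e_ke_k^\top)\tilde v+\|\tilde v\|^2e_k$ and $\|\tilde v\|\le1/7$. The two columns are therefore at least $\frac57\|\tilde v-\tilde v'\|$ apart. The identity $L_v-L_{v'}=L_v(L_{v'}^{-1}-L_v^{-1})L_{v'}$ gives $\|v-v'\|\le\frac{81}{64}\|\tilde v-\tilde v'\|$, which completes the proof. ∎

**Lemma A.2.** Let $h_1,\dots,h_m\in\mathbb R^{N_k}$ have norm at most one, and let $\tau\ge0$. Suppose all partial sums of $v=\sum_i\tau h_i$ have norm at most $1/8$. Then $x\sim Q_0$ and $x'\sim Q_v$ can be coupled so that $x'=x+\sum_ic_ih_i$, where $\mathbb P(c_i\ne0)\le\tau$ for each $i$.

*Proof.* Consider consecutive partial sums $w$ and $w+\tau h_i$. The laws $Q_w$ and $Q_{w+\tau h_i}$ have the same projection onto $h_i^\perp$. By Lemma A.1 and Pinsker's inequality, their total variation distance is at most $\tau$. Use a common projection and couple the conditional laws maximally. The two vectors then differ only along $h_i$, and do so with probability at most $\tau$. Glue these couplings in order. ∎

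The next lemma is where equivariance enters.

**Lemma A.3.** Let $H\in\mathfrak g$. Suppose $x\sim Q_0$ and $x'\sim Q_v$ are coupled with $x'=x+Hc$, where $c$ is supported on a fixed nonempty set $J$ and $\mathbb P(c_i\neq0)\le\epsilon/8$ for all $i$. Suppose $n_2\ge\log 4|J|$. Form $(X,X')$ from $n$ independent copies of the coupling, and let $g=(I-\zeta H)^{-1}$ for a small $\zeta>0$.

(a) With probability at least $3/4$, some $Z\in\mathcal B(X)$ satisfies $g\cdot Z\in\mathcal B(g\cdot X')$.

(b) If $He_k$ is a multiple of $e_k$, then $R_k\ge\|v\|/6$.

*Proof.* A given coordinate of $c$ is nonzero in $n_2$ or more rows with probability at most $\binom n{n_2}(\epsilon/8)^{n_2}\le e^{-n_2}$. So with probability at least $3/4$, this happens for no coordinate. Set $z_t=x_t+c_t/\zeta$. Then $z_t=x_t'+(I-\zeta H)c_t/\zeta$, and hence

$$gz_t=gx_t'+c_t/\zeta.$$

This proves (a).

For (b), the sample $g\cdot X'$ has precision matrix $g\cdot\Theta_v$, which obeys Assumption 4.1 for small $\zeta$. Equivariance gives

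$$\big(\widehat\Theta(g\cdot Z)-g\cdot\Theta_v\big)e_k=(1-\zeta H_{kk})\,g^{-\top}\big(\widehat\Theta(Z)-\Theta_v\big)e_k.$$

For small $\zeta$, the norm of this vector is at least $\frac12\|(\widehat\Theta(Z)-\Theta_v)e_k\|$.

Lemma A.1 gives $\|(I-\Theta_v)e_k\|\ge\|v\|/2$. Thus, on the event in (a), the column error is at least $\|v\|/6$ either at $Z$ under $I$, or at $g\cdot Z$ under $g\cdot\Theta_v$. One of these two events has probability at least $3/8$. ∎

### A.2 Proof of Theorem 4.2

*Sampling term.* Let $r=\frac18\min\{1,\sqrt{s_k/n}\}$. By volume comparison, the ball of radius $r$ in $\mathbb R^{N_k}$ contains $16^{s_k}$ points at mutual distance at least $r/16$. By Lemma A.1, the corresponding columns are at least $r/32$ apart, and the $n$-sample divergences are at most $8nr^2\le s_k/8$. Fano's inequality shows that any rule for identifying the point from clean data has average error probability at least

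$$1-\frac{s_k/8+\log2}{s_k\log16}>\frac12.$$

Hence $R_k\ge r/64$.

*Corruption term.* Suppose first that $n_2\ge\log4s_k$. Choose a maximizer $u\ge0$ in (1.1). Set $h_k=e_k$, and set $h_i=u_{U_i}/\|u_{U_i}\|$ for $i\ne k$, with $0/0=0$. These vectors are the columns of a matrix $H\in\mathfrak g$, and $h_i=0$ for $i\notin N_k$.

Their sum $h$ satisfies $\|h\|\ge\langle u,h\rangle\ge\Gamma_k-1$. All the $h_i$ are nonnegative, so also $\|h\|\ge1$. Hence $\|h\|\ge\Gamma_k/2$.

Take $\tau=\frac18\min\{\epsilon,1/\|h\|\}$. By nonnegativity, all partial sums of $\sum_i\tau h_i$ have norm at most $1/8$. Lemmas A.2 and A.3 give

$$R_k\ge\tau\|h\|/6\ge\min\{1,\Gamma_k\epsilon\}/96.$$

Suppose instead that $n_2<\log4s_k$. If $n<s_k$, the sampling bound is already a constant. Otherwise, (5.1) and $q_k\le\sqrt n$ give

$$\Gamma_k\epsilon\le\sqrt{s_k/n}\;n^{-1/4}\log 4n\le C\sqrt{s_k/n},$$

so the sampling bound again suffices. ∎

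### A.3 Proof of Theorem 4.6

Let $r$ be a large integer, and put $\alpha=1/r$, $m=r^4$ and $M=m\lceil e^{5r}\rceil$. Draw independent sets $S_1,\dots,S_M\subseteq\{1,\dots,m\}$, each containing every element independently with probability $\alpha$.

*Step 1: two approximations.* For $|t|\le1/r$, let $\sigma^2=1-t^2\alpha(1-\alpha)\ge1/2$. Let $\pi_t$ be the law of $\sigma\xi+tB$, where $\xi\sim\mathcal N(0,1)$ and $B\sim\mathrm{Bernoulli}(\alpha)$ are independent.

Replacing $B$ by $W\sim\mathcal N(\alpha,\alpha(1-\alpha))$ gives the law $\mathcal N(\alpha t,1)$. The variables $B$ and $W$ share their first two moments. A second-order Taylor expansion in $L^1$ of the translated density of $\sigma\xi$ therefore yields

$$\mathrm{TV}\big(\pi_t,\mathcal N(\alpha t,1)\big)\le C|t|^3(\mathbb EB^3+\mathbb E|W|^3)\le C\alpha|t|^3\le C/m.\tag{A.1}$$

Let $\varphi_S$ be the density of $\mathcal N(t\mathbf 1_S,\sigma^2I_m)$. Let $\beta(t)$ be the total variation distance between the mixture $M^{-1}\sum_i\varphi_{S_i}$ and its expectation $\pi_t^{\otimes m}$. A pointwise variance bound and Cauchy–Schwarz give

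$$\mathbb E\beta(t)\le M^{-1/2}\Big(\mathbb E\int\frac{\varphi_{S_1}^2}{\varphi_\emptyset}\Big)^{1/2}=M^{-1/2}\big(1+\alpha(e^{t^2/\sigma^2}-1)\big)^{m/2}\le M^{-1/2}e^{2r}\le e^{-r/2}.$$

For $y\sim\mathcal N(0,1)$, define $T=\lceil|y|\rceil$ and $t(y)=y/(16rT)$. Then $\mathbb ET\le2$ and $|t(y)|\le1/r$. By Markov's inequality, Chernoff's bound and a union bound, for large $r$ we can fix the sets so that:

- $\mathbb E_y[T\beta(t(y))]\le1/m$;
- no $S_i$ is empty;
- each element belongs to at most $2M/r$ of the sets.

*Step 2: the graph.* Take a vertex $k$ adjacent to all others, an independent set of $m$ *outer* vertices, and a clique of $2M$ *hubs*. For $i\le M$, join hub $i$ to the outer vertices in $S_i$. Join each remaining hub to a single outer vertex, so that every outer vertex has $M/m$ such *private* hubs.

A hub lies below each of its outer neighbors in the order $\preceq$. Every vertex therefore lies below some outer vertex $j$. Since $D_j\subseteq N_j$, we obtain

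$$q\le2+2M/r+M/m\le4M/r.$$

Also $M\le s_k\le3M$, so (5.1) gives $\Gamma_k\le4M/\sqrt r$.

Let column $i$ of $H$ be $\mathbf 1_{S_i}$ for hub $i\le M$, and $e_j$ for a private hub of $j$. Let all other columns be zero. Then $H\in\mathfrak g$ and $He_k=0$.

*Step 3: the coupling.* Fix $|t|\le1/r$. Draw $i$ uniformly from $\{1,\dots,M\}$ and $\xi\sim\mathcal N(0,I_m)$, and form the two vectors $\sigma\xi\pm t\mathbf 1_{S_i}$.

By maximal coupling, we can alter each vector with probability $\beta(t)$ so that its law becomes $\pi_{\pm t}^{\otimes m}$. By (A.1), we can then alter each coordinate with probability at most $C/m$ so that the laws become $\mathcal N(\pm\alpha t\mathbf 1,I_m)$. The resulting vectors differ by

$$2t\mathbf 1_{S_i}+w,\qquad\text{where }\ \mathbb P(w_j\ne0)\le2\beta(t)+C/m\ \text{ for each }j.$$

Now let $v$ equal $1/(8r^2)$ on the outer vertices and zero elsewhere, so $\|v\|=1/8$. To couple $x\sim Q_0$ with $x'\sim Q_v$, give them the same non-outer coordinates and condition on $x_k=y$. The outer coordinates must have laws $\mathcal N(0,I_m)$ and $\mathcal N(2\alpha t(y)T\mathbf 1,I_m)$. Connect these laws by gluing $T$ translates of the coupling above, with $t=t(y)$.

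Assign each term $2t\mathbf 1_{S_i}$ to hub $i$. Assign the sum of the remainders in coordinate $j$ to a uniformly chosen private hub of $j$. This writes $x'=x+Hc$. For a hub $i\le M$, we have $\mathbb P(c_i\ne0)\le\mathbb ET/M\le2/M$. For a private hub,

$$\mathbb P(c_i\ne0)\le\frac mM\,\mathbb E_y\big[T\big(2\beta(t(y))+C/m\big)\big]\le\frac CM.$$

Take $\epsilon=C_1/M$ for a sufficiently large absolute integer $C_1$. Then $q\epsilon=O(1/r)$, $\Gamma_k\epsilon=O(r^{-1/2})$ and $\log s_k=O(r)$. For large $r$ and then large $n$, Assumption 4.1 and the hypotheses of Lemma A.3 hold. That lemma gives $R_k\ge1/48$. ∎

### A.4 Proof of Theorem 4.7

Let column $i$ of $H$ be $e_j$ for $i\in D_j\setminus\{j,k\}$, and zero otherwise. Apply Lemma A.2 with $\tau=\epsilon/8$. This gives $v=p\epsilon e_j/8$, and $\|v\|\le1/8$ because $p\epsilon\le q\epsilon\le1$. The matrix $\Theta_1=\Theta_v$ has the stated form.

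Since $H^2=0$, the matrix $g=I+\zeta H$ of Lemma A.3 is one of the operations in Section 3.3. Thus $\psi(Z)=\psi(g\cdot Z)$. Lemma A.3(a) now gives the claimed inequality with $g\cdot\Theta_1$ in place of $\Theta_1$. As $\zeta\to0$, the sample law under $g\cdot\Theta_1$ converges in total variation to that under $\Theta_1$, which proves the theorem. ∎

## B Proofs of the Upper Bounds

### B.1 Equivariance

**Lemma B.1.** There is an equivariant estimator with $\widehat\Theta(Z)\in\mathcal F(Z)$ whenever $Z\in\mathcal X$ and $\mathcal F(Z)\neq\emptyset$.

*Proof.* We have $f_u(gx)=f_{g^\top u}(x)$ and $h_{u,\omega,H}(gx)=h_{u,\omega,Hg}(x)$. By (F1), condition (T1) is therefore preserved when $g$ acts on both $Y$ and $\Theta$. So is (T2), because $Hg$ ranges over $\mathfrak g$. Hence $\mathcal F(g\cdot Z)=g\cdot\mathcal F(Z)$.

The test functions are bounded and continuous, so each violation of (T1) or (T2) is an open condition on $(Y,\Theta)$. The relation $\sim_{n_2}$ is closed. It follows that the graph of $\mathcal F$ is a countable union of compact sets. Select the lexicographically least point in the first compact piece with a nonempty section, and select $I$ if there is none. This defines a Borel map $S$.

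It remains to choose orbit representatives. Consider an equivalence class of $\preceq$ with a member $j$. The span of the columns of $Z$ indexed by $D_j$ is constant along the orbit of $Z$. So is the span of the columns strictly below $j$. By a fixed Borel rule, choose an orthonormal basis for the orthogonal complement of the second span in the first. Use it for the columns of that class in a new sample $Z^\circ$.

The sample $Z^\circ$ depends only on the orbit of $Z$. Since $Z\in\mathcal X$, there is a unique $g_Z\in\mathfrak g$ with $Z^\circ=Zg_Z^\top$. It is block triangular with invertible diagonal blocks, so $g_Z\in G$. Then $\widehat\Theta(Z)=g_Z^{-1}\cdot S(Z^\circ)$ has the required properties. ∎

### B.2 Clean Samples Are Typical

We use two published facts.

- Suppose a class of sets is defined by a fixed Boolean formula in $m$ polynomial inequalities of bounded degree, with $p$ real parameters. Then its VC dimension is $O(p\log 2m)$ (Goldberg & Jerrum, 1995).
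- Suppose such a class has VC dimension at most $v\ge1$. The expected supremum of $|P_X(B)-P(B)|$ over its members with $P(B)\le\nu\le1$ is at most $C(\sqrt{\nu\Lambda/n}+\Lambda/n)$, where $\Lambda=v\log(e/\nu)$ (Giné & Guillou, 2001, Proposition 2.1).

**Lemma B.2.** The sample $X$ is typical for $\Theta^*$ with probability at least $1-\delta$.

*Proof.* Fix $k\in K$, and write $s=s_k$ and $N=N_k$. It suffices to show that each of (T1) and (T2) fails with probability at most $e^{-\ell}$.

*Condition (T1).* The function $f_u$ is the integral over $t\in(0,1)$ of the indicator of $\{|\langle u,x\rangle|>t\}$. These sets have VC dimension $O(s)$, so their expected maximal deviation is $O(\sqrt{s/n})$.

Similarly, $h=h_{u,\omega,H}$ is the integral over $t\in(0,1)$ of the difference of the indicators of

$$\{|\Phi_{u,\omega}(Hx)|>t\ge|\langle u,Hx\rangle|\}\quad\text{and}\quad\{|\langle u,Hx\rangle|>t\ge|\Phi_{u,\omega}(Hx)|\}.$$

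Both sets lie in $\{h\ne0\}$. By (F1), they involve at most $(s+1)^2$ parameters. They are defined by $O(4^s)$ polynomial inequalities of bounded degree, so their VC dimension is $O(s^3)$. With $\nu=s^{-3}$ and $n\ge s^7$, the expected maximal deviation is at most

$$C\Big(\sqrt{\frac{\log 2s}{n}}+\frac{s^3\log 2s}{n}\Big)\le C\sqrt{\frac sn}.$$

All the test functions take values in $[-1,1]$, so the bounded differences inequality gives (T1).

*Condition (T2).* Write $x_t=\Sigma^{*1/2}\xi_t$ with $\xi_t$ standard normal. Let $B$ be $H\Sigma^{*1/2}$ with the rows outside $N$ set to zero. These matrices form a linear space of dimension at most $sq_k$, and $\|B\|^2=\|(H\Sigma^*H^\top)_N\|$. Put $m=2n_2$ and

$$\Psi(u,B)=\max_{m\text{-patterns}}\ \sum_t|\langle u_{U(J_t)},B\xi_t\rangle|.$$

Fix $\|u\|,\|B\|\le1$. Let $w_i=\|u_{U_i}\|$ and $I_l=\{i:w_i>2^{-l}\}$, so that $I_0=\emptyset$. Define

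$$W_{t,l}=U(J_t\cap I_l)\setminus U(J_t\cap I_{l-1}).$$

Then $u_{U(J_t)}=\sum_{l\ge1}u_{W_{t,l}}$ and $\sum_t\|u_{W_{t,l}}\|^2\le m|I_l|4^{1-l}$.

At level $l$, the maximum of $\sum_t|\langle u_{W_{t,l}},B\xi_t\rangle|$ is a maximum of centered Gaussian variables. Each is specified by at most $m$ signed row indices for every $i\in I_l$. There are therefore at most $(2n+1)^{m|I_l|}$ of them. Using $\sum_l2^{-l}|I_l|\le2\sum_iw_i\le2\Gamma_k$, we obtain

$$\mathbb E\Psi(u,B)\le\sum_{l\ge1}2^{1-l}m|I_l|\sqrt{2\log(2n+1)}\le Cm\Gamma_k\sqrt{\log(2n+1)}.$$

Each $j\in N$ lies in at most $mq_k$ of the sets $U(J_t)$. Hence $\Psi(u,B)$ is $\sqrt{mq_k}$-Lipschitz in $(\xi_t)_{t\le n}$.

Take $1/4$-nets of the two unit balls, of sizes at most $9^s$ and $9^{sq_k}$. Since $\Psi$ is a seminorm in each argument, its supremum is at most twice its maximum over the nets. Gaussian concentration and a union bound give, with probability at least $1-e^{-\ell}$,

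$$\sup_{\|u\|,\|B\|\le1}\Psi(u,B)\le Cm\Gamma_k\sqrt{\log(2n+1)}+C\sqrt{mq_k(sq_k+\ell)}.$$

Dividing by $n$ proves (T2). ∎

### B.3 The Function $\Phi$

**Lemma B.3.** Let $u,\omega\in\mathbb R^{N_k}$ with $\omega\ge0$.

(a) If $x-x'\in\mathbb R^{U(J)}$, then $|\Phi_{u,\omega}(x)-\Phi_{u,\omega}(x')|\le2\omega(J)$.

(b) Suppose $\|\Sigma_{N_k}\|\le\lambda^2$ and $0<\eta<1$. Let $y=\log(4(s_k+1)^2/\eta)$ and $\omega_i=\sqrt{8y}\,\lambda\|u_{U_i}\|$. Then $\Phi_{u,\omega}(x)=\langle u,x\rangle$ with $P_\Sigma$-probability at least $1-\eta$.

*Proof.* (a) By (F1), we may assume $J\subseteq N_k$. Let $B$ attain the maximum in (3.1) at $x$. For every $A$, the objective at $x'$ for the pair $(A,B\cup J)$ is at least the objective at $x$ for $(A\cup J,B)$, minus $2\omega(J)$. Hence $\Phi_{u,\omega}(x')\ge\Phi_{u,\omega}(x)-2\omega(J)$. Exchanging $x$ and $x'$ proves (a).

(b) It suffices to show that, with probability at least $1-\eta$,

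$$|\langle u_{U(A)},x\rangle|\le\omega(A)\quad\text{for all }A\subseteq N_k.\tag{B.1}$$

Indeed, given (B.1), taking $B=\emptyset$ in (3.1) gives $\Phi_{u,\omega}(x)\ge\langle u,x\rangle$. Taking $A=\emptyset$ gives the reverse inequality.

Order $N_k$ by decreasing $w_i=\|u_{U_i}\|$. For a set $A$, let $w_{(1)}\ge w_{(2)}\ge\cdots$ be its weights. Let $A_l$ consist of its first $\min\{2^l-1,|A|\}$ elements. For $l\ge0$ with $2^l\le|A|$, put $W_l=U(A_{l+1})\setminus U(A_l)$. Then $\|u_{W_l}\|\le2^{l/2}w_{(2^l)}$.

As $A$ varies, $W_l$ takes at most $(s_k+1)^{2^{l+1}}$ values. By the Gaussian tail bound, all the inequalities

$$|\langle u_{W_l},x\rangle|\le\lambda\|u_{W_l}\|\sqrt{2^{l+1}y}$$

hold outside an event of probability at most $\sum_{l\ge0}2(\eta/4)^{2^l}\le\eta$. Summing them and using $\sum_l2^lw_{(2^l)}\le2\sum_{i\in A}w_i$ proves (B.1). ∎

### B.4 Proof of Theorem 4.3 and Corollary 4.5

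Assume that $X$ is typical, and let $Z\in\mathcal B(X)$. Then $\Theta^*\in\mathcal F(Z)$, so $\widehat\Theta=\widehat\Theta(Z)\in\mathcal F(Z)$. There is consequently a sample $X'$, typical for $\widehat\Theta$, with $X\sim_{2n_2}X'$. Let $(J_t)$ be a pattern witnessing this relation.

Fix $k$ as in the theorem, and write $s=s_k$, $N=N_k$, $\Sigma'=\widehat\Theta^{-1}$, $P=P_{\Sigma^*}$ and $P'=P_{\Sigma'}$. Below, $u$ ranges over unit vectors in $\mathbb R^N$. Define

$$\lambda^2=\max\{\kappa,\|\Sigma'_N\|\},\qquad \rho=\frac1\lambda\max_u\Big|\sqrt{u^\top\Sigma^*u}-\sqrt{u^\top\Sigma'u}\Big|.$$

Since $\lambda\le\sqrt\kappa+\rho\lambda$, we have

$$\rho\le\tfrac12\quad\Longrightarrow\quad\|\Sigma'_N-\Sigma^*_N\|\le2\lambda^2\rho\le8\kappa\rho.\tag{B.2}$$

For $\xi\sim\mathcal N(0,1)$, the function $\sigma\mapsto\mathbb E\min\{\sigma|\xi|,1\}$ has derivative at least $\mathbb E[|\xi|;|\xi|<1]>1/4$ on $[0,1]$. Therefore

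$$\rho\le4\max_u|Pf_{u/\lambda}-P'f_{u/\lambda}|.\tag{B.3}$$

We bound $\rho$ in three ways.

*First bound.* On $N$, the samples $X$ and $X'$ differ in at most $2n_2s$ rows. By (T1) and (B.3), $\rho\le8a_k+8s\epsilon$.

*Second bound, for $n<s^7$.* Apply (T2) with $H=I$ to both samples. This gives

$$|P_Xf_{u/\lambda}-P_{X'}f_{u/\lambda}|\le\frac1{n\lambda}\sum_t|\langle u_{U(J_t)},x_t-x_t'\rangle|\le2b_k.$$

Hence $\rho\le8(a_k+b_k)$. In this case $\log(2n+1)\le C\log2s$, and Assumption 4.1 gives $q_k\epsilon\le1$. The condition $n\ge q_k^4$ and (5.1) give

$$q_k\sqrt{s\epsilon/n}\le\sqrt s\,\sqrt{\epsilon\, n^{-1/2}}\le\Gamma_k\epsilon+\sqrt{s/n}.$$

It follows that $\rho\le C(a_k+\Gamma_k\epsilon\sqrt{\log2s})$.

*Third bound, for $n\ge s^7$.* Put $\eta=(20\kappa s)^{-4}$, $L=\sqrt{8\log(4(s+1)^2/\eta)}$ and $\omega_i=L\|u_{U_i}\|$. Let

$$F=\min\{|\Phi_{u/\lambda,\omega}|,1\},\qquad h=F-f_{u/\lambda}.$$

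By Lemma B.3(b), the set $\{h\ne0\}$ has probability at most $\eta<s^{-3}$ under both $P$ and $P'$. So (T1) applies to $h$ for both samples. By Lemma B.3(a),

$$|P_XF-P_{X'}F|\le\frac2n\sum_t\omega(J_t)\le4L\Gamma_k\epsilon.$$

Combining this with (T1) for $f_{u/\lambda}$ and $h$ gives

$$|Pf_{u/\lambda}-P'f_{u/\lambda}|\le4a_k+4L\Gamma_k\epsilon+|Ph-P'h|.\tag{B.4}$$

Let $\varphi$ and $\varphi'$ be the marginal densities of $P$ and $P'$ on $N$, and set $D=\|\sqrt\varphi-\sqrt{\varphi'}\|_{L^2}$. Cauchy–Schwarz on $\{h\ne0\}$ gives $|Ph-P'h|\le2\sqrt\eta\,D$.

To bound $D$, let $\mu_i$ be the eigenvalues of $(\Sigma^*_N)^{-1/2}(\Sigma'_N-\Sigma^*_N)(\Sigma^*_N)^{-1/2}$. If all $|\mu_i|\le1/2$, then $D^2\le\mathrm{KL}(\varphi'\|\varphi)\le\frac12\sum_i\mu_i^2$. Otherwise $D^2\le2\le8\sum_i\mu_i^2$. In both cases,

$$D\le3\kappa\sqrt s\,\|\Sigma'_N-\Sigma^*_N\|.$$

By (B.2), $D\le24\kappa^2\sqrt s\,\rho$ when $\rho\le1/2$. The same inequality holds when $\rho>1/2$, because $D\le\sqrt2$. The choice of $\eta$ now gives $|Ph-P'h|\le\rho/8$. Substituting into (B.4) and (B.3), we obtain

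$$\rho\le32(a_k+L\Gamma_k\epsilon),\qquad L\le C_\kappa\sqrt{\log2s}.$$

*Conclusion.* The three bounds show that $\rho\le C_\kappa r_k$. If $c_\kappa$ is small enough, (B.2) gives $\|\Sigma'_N-\Sigma^*_N\|\le8\kappa\rho\le1/(2\kappa)$. Hence

$$\|(\Sigma'_N)^{-1}-(\Sigma^*_N)^{-1}\|\le16\kappa^3\rho.\tag{B.5}$$

For any $\Theta=\Sigma^{-1}\in\mathcal M$, column $k$ is supported on $N$ and equals $(\Sigma_N)^{-1}e_k$ there. Thus (B.5) and Lemma B.2 prove Theorem 4.3.

In the setting of Corollary 4.5, each component equals $N_k$ for some $k$. Both precision matrices are block diagonal over the components, and (B.5) bounds the difference of each pair of blocks. This proves the corollary. ∎
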